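# The Worst-Case Frequency Variance over All Plug-and-Play Power Networks is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized tests can certify that a list of bus models is stable on every transmission network with bounded aggregate susceptance. This paper shows that the effect of noise has no comparably accurate certificate. In the linearized swing model, no algorithm can approximate the worst-case inertia-weighted mean frequency variance over all such networks within any constant factor. This holds for three strictly passive, delay-free bus models with white measurement noise and controllers of unrestricted order. It also holds for the squared $\mathcal H_2$ norm per bus if the number of models is unrestricted. Every sound, mechanically checkable method for bounding these quantities is therefore conservative by an unbounded factor. The proof forces the resonant modes of a network to obey the orthogonality relations of a graph, and then applies an undecidability theorem of Bowen, Chapman and Vidick. In contrast, for passive buses on planar networks the worst case is computable.

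## 1. Introduction

Frequency regulation is passing from a few large machines to many inverters. An inverter acts on an imperfect estimate of the grid frequency, so it turns measurement noise into power fluctuations. Its designer also does not know which network it will be connected to. An operator would therefore like guarantees that depend only on the approved equipment and remain valid however that equipment is interconnected.

Pates and Mallada (2016) asked for a control architecture that accounts for delays and measurement noise, tolerates changes of topology, and has decentralized stability certificates that are not conservative. Building on Brockett and Willems (1965) and Lestas and Vinnicombe (2006), they gave a stability test that uses only the dynamics and aggregate susceptance of each bus. They later showed that, for a broad class of multipliers, the test cannot be relaxed at even one bus (Pates and Mallada, 2019). Recent work covers detailed AC models (Hallinan and Lestas, 2026), searches for certificates by semidefinite programming (Gorbunov et al., 2026), and relates their conservatism to the information available (Peng and Liu, 2026).

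Much less is known about noise. Its effect is usually measured by an $\mathcal H_2$ norm, which is also what separates iDroop from virtual inertia (Mallada, 2016). Exact formulas rely on identical or proportional buses (Bamieh et al., 2012; Paganini and Mallada, 2020; Jiang et al., 2021), or on a uniform ratio of disturbance to damping (Poolla et al., 2017). It is natural to expect that a rich enough family of multipliers would remove these assumptions at a modest cost, as it did for stability.

In this paper we show that no such family exists. We add noise to the input-output model of Pates and Mallada (Section 2). We then prove that the worst-case inertia-weighted variance over all topologies cannot be approximated within any constant factor, even for three passive bus models, when the controller order is unrestricted (Section 3). Finally, we illustrate the mechanism with an explicit example and show that the obstruction disappears for passive buses on planar networks (Section 4).

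Classical inapproximability results in robust control concern running time on systems of a given size (Fu, 1997; see also Blondel and Tsitsiklis, 2000). The limit here applies regardless of running time. Its one deep ingredient is the refinement of $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020) that Bowen, Chapman and Vidick (2025) proved in order to refute the Aldous–Lyons conjecture. The passage from games to graphs follows Feige et al. (1996) and Mančinska et al. (2016); see Mančinska et al. (2025) for a related undecidability result. The new step is to encode these graphs in scalar passive buses, with no rule on which buses may be joined.

## 2. Input-output Power Network Model with Noise

In this section we describe the model and the quantities to be certified. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The largest absolute row or column sum of $A$ is denoted by $\|A\|_s$. This norm is submultiplicative and dominates $\|A\|$. All projections are orthogonal, and $j=\sqrt{-1}$.

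### 2.1 Bus Dynamics

The frequency deviation $\omega_i$ and inverter injection $x_i$ at bus $i$ satisfy

$$
(M_is+D_i)\,\omega_i=x_i+d_i-y_i,\qquad x_i=-c_i(s)\,(\omega_i+w_i).
$$

Here $y_i$ is the power drawn by the network. The power disturbances $d_i$ and measurement errors $w_i$ are independent white noises with intensities $\sigma_i$ and $\nu_i$.

**Assumption 2.1.** Each bus is a copy of a model $(M,D,c,\sigma,\nu,\gamma)$ from a finite *catalogue* $\mathcal C$. In every model $M,D,\gamma>0$ and $\sigma,\nu\ge0$, and $c$ is a proper, stable, positive real rational function. All coefficients are rational numbers.

We write $Y_i(s)=M_is+D_i+c_i(s)$, so that the bus transfer function $p_i=1/Y_i$ is strictly passive.

### 2.2 Network Dynamics

**Assumption 2.2.** The network satisfies $y=\frac1sL\omega$, where $L$ is the Laplacian of a finite graph with nonnegative susceptances and $L_{ii}\le1/\gamma_i$.

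A *network over* $\mathcal C$ is any choice of the number of buses $n$, their models, and such an $L$. The closed loop from power to frequency is

$$
G(s)=\big(Y(s)+L/s\big)^{-1},\qquad Y=\operatorname{diag}(Y_i).
$$

Passivity gives $\|G(s)\|\le1/\min_iD_i$ for $\operatorname{Re}s>0$, so every network is stable. The steady-state variance of $\omega_i$ is

$$
v_i=\frac1\pi\int_0^\infty\big[G\Sigma G^*\big]_{ii}(j\omega)\,d\omega,\qquad
\Sigma=\operatorname{diag}\big(\sigma_i+\nu_i|c_i|^2\big).\tag{1}
$$

We consider the two averages

$$
J_M=\frac{\sum_iM_iv_i}{\sum_iM_i},\qquad J_1=\frac1n\sum_iv_i .
$$

The first measures the kinetic energy of the fluctuations per unit of installed inertia. The second is the squared $\mathcal H_2$ norm per bus. Their suprema over all networks over $\mathcal C$ are denoted by $J_M^*(\mathcal C)$ and $J_1^*(\mathcal C)$.

### 2.3 Connection with Known Bounds

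Two standard arguments give certificates in this setting.

The first is the fluctuation–dissipation estimate. Suppose that every model satisfies $\sigma+\nu|c|^2\le\Theta\,(D+\operatorname{Re}c)$ on the imaginary axis. Then $G\Sigma G^*\preceq\Theta(G+G^*)/2$. Since $G_{ii}(s)\sim1/(M_is)$ at infinity, integration gives

$$
v_i\le\frac{\Theta}{2M_i}.\tag{2}
$$

In particular $J_M^*$ and $J_1^*$ are always finite.

The second applies to a catalogue with one model. Diagonalizing $L$ gives $J_M=J_1=\frac1n\sum_kf(\lambda_k)$, where the $\lambda_k\in[0,2/\gamma]$ are its eigenvalues and $f(\lambda)$ is the variance of the corresponding scalar loop. A two-bus network realizes any spectrum $\{0,\lambda\}$ in this range. Hence $\sup f$ bounds the worst case and is conservative by a factor of at most two.

## 3. A Limit on Scalable Noise Analysis

This section first shows that the factor of two has no counterpart for three models. It then explains what this means for plug-and-play design.

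**Theorem 3.1.** *Fix $C>1$, and consider catalogues and networks satisfying Assumptions 2.1 and 2.2.*

*(a) No algorithm distinguishes the three-model catalogues with $J_M^*\le1$ from those with $J_M^*\ge C$.*

*(b) No algorithm distinguishes the catalogues, with any number of models, with $J_1^*\le1$ from those with $J_1^*\ge C$.*

*Both statements hold when every model has $\gamma=1$ and $\sigma=0$. They also hold if the low case is promised for all real positive semidefinite $L$, with no bound on their entries.*

The proof has three steps. We encode the halting problem in a packing problem on a graph, encode the graph in the values of a few frequency responses, and realize those values with passive controllers.

### 3.1 An Undecidable Packing Problem

A *game* consists of a list of $q\ge1$ pairs of questions $(x,y)$, an answer set $\{0,1\}^{\ell(x)}$ for each question, and a set of accepted answer pairs for each entry of the list. Entries may be repeated, so this covers any rational distribution on question pairs.

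A *strategy* in dimension $d$ gives each question $x$ projections $A^x_{\mathsf a}$ on $\mathbb C^d$, indexed by its answers and summing to $I$. Its *value* is

$$
\frac1{qd}\sum_{(x,y)}\ \sum_{(\mathsf a,\mathsf b)\text{ accepted}}\operatorname{tr}\big(A^x_{\mathsf a}A^y_{\mathsf b}\big).
$$

We use the following part of the main theorem of Bowen, Chapman and Vidick (2025).

**Theorem 3.2.** *There is an algorithm that maps each Turing machine $\mathcal M$ to a game with the following properties.*

*(i) If $\mathcal M$ halts, there is a strategy of value $1$ of the form*
$$
A^x_{\mathsf a}=\prod_{l=1}^{\ell(x)}\tfrac12\big(I+(-1)^{\mathsf a_l}U_{x,l}\big).
$$
*The $U_{x,l}$ are signed permutation matrices with square $I$. For each listed pair $(x,y)$, all the matrices belonging to $x$ and $y$ commute.*

*(ii) If $\mathcal M$ does not halt, every strategy has value at most $1/2$.*

The signed permutations matter here. They keep row sums bounded independently of $d$, which will let us respect the susceptance limit.

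A *$\delta$-packing* of a graph $\Gamma$ in dimension $d$ assigns to each vertex $e$ a projection $P_e$ on $\mathbb C^d$, with $\|P_eP_f\|\le\delta$ whenever $e$ and $f$ are adjacent. Its *value* is $\sum_e\operatorname{rank}P_e/d$. The case $\delta=0$ is a projective packing (Mančinska et al., 2016). Let $\alpha_\delta(\Gamma)$ be the supremum of the values over all dimensions, and put $\alpha(\Gamma)=\lim_{\delta\downarrow0}\alpha_\delta(\Gamma)$.

The *double subdivision* of a graph replaces every edge $uv$ by a path $u,u',v',v$ through two new vertices. The *lexicographic power* $\Gamma^k$ has as vertices the words of $k$ vertices of $\Gamma$. Two words are adjacent when their letters are adjacent at the first position where they differ.

**Lemma 3.3.** *From $\mathcal M$ one can compute a double subdivision $\Gamma$ with $N\ge2$ vertices, and an integer $V\ge2$, such that for every $k\ge1$:*

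*(i) if $\mathcal M$ halts, $\Gamma^k$ has a $0$-packing of value $V^k$ with all $\|P_e\|_s\le2^k$;*

*(ii) otherwise, $\alpha(\Gamma^k)\le(V-\frac12)^k$.*

*Proof.* Throughout, $o(1)$ refers to $\delta\to0$ with the graphs fixed, uniformly in the dimension.

Given a set of projections $P_e$ from a $\delta$-packing, define their *join* $Q$ as the spectral projection of $\sum P_e$ for $[\delta^{1/4},\infty)$. Each member satisfies $\|(I-Q)P_e\|^2\le\delta^{1/4}$. Also $Q=W\sum P_e$ for some $W$ with $\|W\|\le\delta^{-1/4}$. So if every vertex of one set is adjacent to every vertex of another, their joins satisfy $\|QQ'\|=O(\delta^{1/2})$.

*The game graph.* Let $\Gamma_0$ have a vertex for each entry $(x,y)$ of the list and each accepted $(\mathsf a,\mathsf b)$, with $\mathsf a=\mathsf b$ required if $x=y$. Two vertices are adjacent if they give different answers to a common question.

If $\mathcal M$ halts, the products $A^x_{\mathsf a}A^y_{\mathsf b}$ form a $0$-packing of value $q$. They have $\|\cdot\|_s\le1$, because each factor $\frac12(I\pm U)$ does.

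Suppose that $\mathcal M$ does not halt, and take a $\delta$-packing. Let $Q^x_{\mathsf a}$ be the join over the vertices that answer $\mathsf a$ to $x$. For fixed $x$, place orthonormal bases of the ranges of these joins side by side in a matrix $B$. Then $B^*B=I+o(1)$. Replacing $B$ by $B(B^*B)^{-1/2}$ moves the joins by $o(1)$ and makes them mutually orthogonal. Enlarging one of them so that they sum to $I$ gives a strategy $A^x_{\mathsf a}$.

For the vertex $e$ with questions $(x,y)$ and answers $(\mathsf a,\mathsf b)$, we have $\|A^x_{\mathsf a}A^y_{\mathsf b}P_e-P_e\|=o(1)$. Therefore

$$
\operatorname{tr}(A^x_{\mathsf a}A^y_{\mathsf b})=\|A^x_{\mathsf a}A^y_{\mathsf b}\|_F^2\ge(1-o(1))\operatorname{rank}P_e .
$$

Summing over $e$ gives $\alpha(\Gamma_0)\le q/2$.

*Subdivision.* We adapt an argument of Poljak (1974). Let $\Gamma_0$ have $E$ edges. Add two isolated vertices, let $\Gamma$ be the double subdivision of the result, and put $V=q+E+2$.

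In the halting case, assign $I$ to the two added vertices. On each path put $P_{u'}=I-P_u$ and $P_{v'}=P_u$. This is a $0$-packing of value $V$ with $\|P_e\|_s\le2$.

Now take any $\delta$-packing of $\Gamma$ with $\delta<1$. For each path, let $O$ project onto the orthogonal complement of the ranges of $P_{u'}$ and $P_{v'}$. Then

$$
\operatorname{rank}O=d-\operatorname{rank}P_{u'}-\operatorname{rank}P_{v'},\qquad\|P_{u'}+P_{v'}+O-I\|\le\delta .
$$

Intersect the range of $P_u$ with $\ker O$. This loses at most $\operatorname{rank}O$ dimensions and gives $\|P_uP_v\|\le3\delta$. Doing this for every path produces a $3\delta$-packing of $\Gamma_0$. Hence $\alpha(\Gamma)\le\alpha(\Gamma_0)+E+2$, which is at most $V-\frac12$ in the non-halting case.

*Powers.* Tensor products of the packing of $\Gamma$ prove (i).

For (ii), take a $\delta$-packing of $\Gamma^k$, and let $Q_u$ be the join over the words that begin with $u$. The $Q_u$ form an $o(1)$-packing of $\Gamma$. For a word $e$ beginning with $u$, applying $Q_u$ to the range of $P_e$ preserves its dimension and moves its projection by $o(1)$. These images form an $o(1)$-packing of $\Gamma^{k-1}$ inside the range of $Q_u$. Thus $\alpha(\Gamma^k)\le\alpha(\Gamma)\,\alpha(\Gamma^{k-1})$. ∎

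### 3.2 Encoding a Graph in Frequency Responses

A *schedule* is a list of $m$ points $z^e=(z^e_0,\dots,z^e_r)\in\mathbb C^{r+1}$, with $r\ge1$ and rational real and imaginary parts, such that

$$
\operatorname{Im}z_0^e=1,\qquad \operatorname{Im}z_g^e\ge4m\quad(g\ge1).
$$

After a shift and a scaling, $z_a^e$ will be the value of $sY_a(s)$ for model $a$ at the $e$th of $m$ frequencies.

Let $H$ be a Hermitian matrix partitioned into blocks of sizes $n_0\ge1,n_1,\dots,n_r$. Define

$$
Z_e=\operatorname{diag}(z_a^eI_{n_a}),\quad R_e=(Z_e+H)^{-1},\quad X_e=[R_e]_{00},\quad F(H)=\frac1{n_0}\sum_e\|X_e\|_F^2 .
$$

The inverse of $(\operatorname{Im}Z_e)^{1/2}R_e(\operatorname{Im}Z_e)^{1/2}$ is $jI$ plus a Hermitian matrix. Consequently

$$
\big\|(\operatorname{Im}Z_e)^{1/2}R_e(\operatorname{Im}Z_e)^{1/2}\big\|\le1.\tag{3}
$$

For $z,w$ in the upper half plane, put

$$
\rho(z,w)=\frac{|z-\bar w|}{2\sqrt{\operatorname{Im}z\,\operatorname{Im}w}} .
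$$

This is the hyperbolic cosine of half their hyperbolic distance. It follows that $\rho\ge1$ and $\rho(z,w)\le2\rho(z,z')\rho(z',w)$. Real translations and positive scalings preserve $\rho$.

For a schedule indexed by the vertices of a graph, write $\rho_a=\rho(z_a^e,z_a^f)$. We consider two conditions, with a parameter $T\ge1$:

$$
\rho_0>T\sum_{g\ge1}\rho_g\quad\text{for adjacent }e,f,\tag{4}
$$

$$
\sum_{g\ge1}\rho_g>T\rho_0\quad\text{for distinct nonadjacent }e,f.\tag{5}
$$

Condition (4) forces the resonances at adjacent vertices to be nearly orthogonal, whatever the network. Condition (5) ensures that there is no other obstruction.

**Lemma 3.4.** *(i) Suppose that (4) holds. For every $H$, the graph has a $2T^{-1/2}$-packing in dimension $n_0$ of value at least $F(H)-mT^{-1/2}$.*

*(ii) Suppose that $r=2$ and that (5) holds with $T\ge8mb^2$. Let $(P_e)$ be a $0$-packing in dimension $d$ with $\|P_e\|_s\le b$. Then there is a Hermitian $H$, with blocks of sizes $d,md,md$, such that every $\xi\in\operatorname{range}P_e$ extends to a vector $\psi=(\xi,\xi_1,\xi_2)$ with*

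$$
\big(\operatorname{diag}(\bar z_0^eI,\,z_1^eI,\,z_2^eI)+H\big)\psi=0.\tag{6}
$$

*Moreover, $F(H)$ is at least a quarter of the value of the packing, and $\|H\|_s$ has a bound computable from the schedule and $b$ alone.*

*Proof.* (i) The $00$ block of the identity $R_e^*-R_f=R_e^*(Z_f-Z_e^*)R_f$ reads

$$
X_e^*-X_f=\sum_{a=0}^r(z_a^f-\bar z_a^e)\,[R_e]_{a0}^*\,[R_f]_{a0}.
$$

By (3), $\|[R_e]_{a0}\|\le(\operatorname{Im}z_a^e)^{-1/2}$. Isolating the term $a=0$ gives

$$
\rho_0\|X_e^*X_f\|\le1+\sum_{g\ge1}\rho_g .
$$

So $\|X_e^*X_f\|\le2/T$ for adjacent $e,f$.

Let $P_e$ be the spectral projection of $X_eX_e^*$ for $[T^{-1/2},1]$. Then $P_e=X_eW_e$ for some $W_e$ with $\|W_e\|\le T^{1/4}$. Hence $\|P_eP_f\|\le2T^{-1/2}$ for adjacent $e,f$. Finally, $\|X_e\|_F^2\le\operatorname{rank}P_e+n_0T^{-1/2}$.

(ii) We use the Gram matrix construction from two-variable Pick interpolation (Agler and McCarthy, 2002), keeping track of row sums. Put $\lambda_0^e=\bar z_0^e$, and $\lambda_g^e=z_g^e$ for $g=1,2$. Define Hermitian matrices $Q_0,Q_1,Q_2$, each with $m\times m$ blocks of size $d$, as follows. First,

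$$
Q_0(e,f)=P_eP_f,\qquad Q_g(e,e)=\frac{I}{2\operatorname{Im}z_g^e}.
$$

For each unordered pair $e\ne f$, select a $g\in\{1,2\}$ with the larger $\rho_g$ and set

$$
Q_g(e,f)=-\frac{\lambda_0^f-\bar\lambda_0^e}{\lambda_g^f-\bar\lambda_g^e}\,P_eP_f .
$$

The corresponding block for the other $g$ is zero. By construction,

$$
\sum_{a=0}^2(\lambda_a^f-\bar\lambda_a^e)\,Q_a(e,f)=
\begin{cases}2j(I-P_e),&e=f,\\0,&e\ne f.\end{cases}\tag{7}
$$

Write $Q_g=\Delta_g(I+E_g)\Delta_g$, where $\Delta_g=\operatorname{diag}\big((2\operatorname{Im}z^e_g)^{-1/2}I\big)$. The blocks of $E_g$ vanish on the diagonal and for adjacent pairs. Every other nonzero block is $P_eP_f$ times a scalar of modulus $2\rho_0/\rho_g\le4/T$. Hence $\|E_g\|_s\le4mb^2/T\le\frac12$, and the binomial series gives $\|(I+E_g)^{\pm1/2}\|_s\le2$.

Set $\Psi_0=[P_1\ \cdots\ P_m]$ and $\Psi_g=(I+E_g)^{1/2}\Delta_g$, so that $\Psi_a^*\Psi_a=Q_a$. With $\Pi=\operatorname{diag}(P_e)$ and $\Lambda_a=\operatorname{diag}(\lambda_a^eI)$, define

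$$
\Psi=\begin{bmatrix}\Psi_0\\ \Psi_1\\ \Psi_2\end{bmatrix}\Pi,\qquad
\Phi=-\begin{bmatrix}\Psi_0\Lambda_0\\ \Psi_1\Lambda_1\\ \Psi_2\Lambda_2\end{bmatrix}\Pi,\qquad
\Xi=\Pi\,\Psi_1^{-1}\begin{bmatrix}0&I&0\end{bmatrix}.
$$

Equation (7) shows that $\Psi^*\Phi$ is Hermitian. Also $\Xi\Psi=\Pi$. Therefore

$$
H=\Phi\Xi+\Xi^*\Phi^*-\Xi^*\Psi^*\Phi\,\Xi
$$

is Hermitian and satisfies $H\Psi=\Phi$. Every factor has a computable bound in $\|\cdot\|_s$ that does not involve $d$.

Applying $H\Psi=\Phi$ to the vector with $\xi$ in position $e$ and zeros elsewhere gives (6). It follows that $(Z_e+H)\psi=(2j\xi,0,0)$. Thus $X_e\xi=\xi/(2j)$, and $\|X_e\|_F^2\ge\frac14\operatorname{rank}P_e$. ∎

Three coordinates suffice for all the graphs we need.

**Lemma 3.5.** *Given a double subdivision $\Gamma$ and integers $k,T\ge1$, one can compute a schedule for $\Gamma^k$ with $r=2$ that satisfies (4) and (5).*

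*Proof.* The requirement $\operatorname{Im}z_g^e\ge4m$ can be met at the end by scaling, so we ignore it. Number the vertices of $\Gamma$, and also the edges of the graph that was subdivided. For a large integer $t$, put $z_0^e(t)=et^3+j$ and

$$
(z_1^e,z_2^e)(t)=
\begin{cases}
(u+jt^{-6},\ j),&e=u\text{ an original vertex},\\
(u+jt^{-2},\ \eta+jt^{-4}),&e\text{ the new vertex next to }u\text{ on edge }\eta .
\end{cases}
$$

For distinct vertices $\rho_0\asymp t^3$. The other coordinates behave as follows.

| Pair of vertices | Adjacent | Order of $\rho_1+\rho_2$ |
|---|---|---|
| both original | no | $t^6$ |
| original, and a new vertex next to it | yes | $t^2$ |
| original, and any other new vertex | no | $t^4$ |
| both new, on the same edge | yes | $t^2$ |
| both new, on different edges | no | $t^4$ |

This proves the case $k=1$.

For general $k$, define $z\circ w=\operatorname{Re}z+(\operatorname{Im}z)\,w$ coordinatewise. This operation is associative, and $w\mapsto z\circ w$ preserves $\rho$. Assign to the word $u_1\cdots u_k$ the point

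$$
z^{u_1}(t_1)\circ\cdots\circ z^{u_k}(t_k).\tag{8}
$$

Its coordinate $0$ has imaginary part $1$.

Suppose that two words first differ at position $l$. Their common prefix does not affect any $\rho_a$. Since $\rho(z\circ w,z)=\rho(w,j)$, their suffixes change each $\rho_a$ by a factor bounded above and below in terms of $t_{l+1},\dots,t_k$. So (4) and (5) hold if $t_k,t_{k-1},\dots,t_1$ are chosen large enough, in that order. Suitable integers can be found by search. ∎

### 3.3 Realization by Passive Buses

**Lemma 3.6.** *Given a schedule and an integer $S_0$, one can compute an integer $S\ge S_0$ and a catalogue of models $0,\dots,r$ with the following properties. All models have $\gamma=1$, $\sigma=0$ and controller order at most $2m$. The inertias are $M_0=1$ and $M_g=1/(2m)$ for $g\ge1$, and only model $0$ has noise.*

*(i) For every real $L\succeq0$ and every assignment of models with $n_0\ge1$ buses of model $0$,*

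$$
\Big|\frac1{n_0}\sum_{i\text{ of model }0}v_i-F\big(S(L-I)\big)\Big|\le1,\qquad
\sum_{\text{other }i}v_i\le n_0 .
$$

*(ii) For every Hermitian $H$ with block sizes $d_a$ and $\|H\|_s\le S/2$, there is a network with $4d_a$ buses of model $a$ and $F(S(L-I))\ge F(H)/2$.*

*Proof.* Put $\varepsilon=1/(16m)$ and $z_a(\omega)=S(1+j\omega Y_a(j\omega))$. Let $Z(\omega)$ be the diagonal matrix of these values over the buses. Then

$$
G(j\omega)=j\omega S\,\big(Z(\omega)+S(L-I)\big)^{-1}.\tag{9}
$$

We will arrange disjoint intervals $I_e$ on which

$$
|\omega-1|\le\varepsilon,\qquad|z_a(\omega)-z_a^e|\le\varepsilon\operatorname{Im}z_a^e\quad(a=0,\dots,r).\tag{10}
$$

The controllers will be positive combinations of the stable positive real filters

$$
B_{\zeta,\kappa}(s)=\frac{2\zeta s}{s^2+2\zeta s+\kappa},\qquad\zeta,\kappa>0.
$$

For $\omega>0$ these satisfy $|B_{\zeta,\kappa}(j\omega)|\le\min\{1,\,2\zeta/|\omega-\sqrt\kappa|\}$. Also $\int_0^\infty|B_{\zeta,\kappa}(j\omega)|^2d\omega=\pi\zeta$.

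*Model 0.* Choose $S\ge S_0$ large, and distinct rational frequencies $\Omega_e$, so that

$$
|S(1-\Omega_e^2)-\operatorname{Re}z_0^e|+|\Omega_e-1|<\varepsilon/2 .
$$

Set

$$
D_0=\frac1S,\qquad c_0=\frac{\varepsilon}{4mS}\sum_eB_{\zeta_0,\Omega_e^2},\qquad \nu_0=\frac{(4m/\varepsilon)^2}{\zeta_0},
$$

where $\zeta_0$ will be chosen last. We have $z_0(\omega)=S(1-\omega^2)+j\omega(1+Sc_0)$ and $|Sc_0|\le\varepsilon/4$. So (10) holds for $a=0$ on a neighbourhood of $\Omega_e$ that does not depend on $\zeta_0$.

*The other models.* Set $D_g=2m/S$ and $\nu_g=0$. The equation $z_g(\Omega_e)=z_g^e$ prescribes a value for $c_g(j\Omega_e)$ whose real part is

$$
\frac{\operatorname{Im}z_g^e}{S\Omega_e}-\frac{2m}S>0 .
$$

Write this value as $k_{ge}/(1-jy_{ge})$, with $k_{ge}>0$ and $y_{ge}$ rational, and put

$$
c_g=\sum_ek_{ge}\,B_{\zeta,\ \Omega_e^2+2\zeta\Omega_ey_{ge}} .
$$

At $j\Omega_e$ the $e$th term equals the prescribed value, and the other terms tend to zero with $\zeta$. A small rational $\zeta$, followed by small intervals $I_e$ about the $\Omega_e$, therefore gives (10).

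*The noise.* Consider the measure on $(0,\infty)$ given by

$$
d\mu=\frac{\nu_0S^2|c_0|^2}{\pi}\,d\omega=\frac1{\pi\zeta_0}\Big|\sum_eB_{\zeta_0,\Omega_e^2}\Big|^2d\omega .
$$

Each $B_{\zeta_0,\Omega_e^2}/\sqrt{\pi\zeta_0}$ is a unit vector in $L^2(0,\infty)$, and its mass concentrates at $\Omega_e$ as $\zeta_0\to0$. Choose a rational $\zeta_0$ so that

$$
\sum_e|\mu(I_e)-1|+\mu\Big((0,\infty)\setminus\bigcup_eI_e\Big)<\frac12 .\tag{11}
$$

All these choices can be made by search, since it suffices to verify strict inequalities between computable numbers.

*Proof of (i).* By (1), the mean variance over the buses of model $0$ is $\int\phi\,d\mu$, where

$$
\phi(\omega)=\frac{\|G_{00}(j\omega)\|_F^2}{S^2n_0}.
$$

As in (3), $(\operatorname{Re}Y)^{1/2}G(\operatorname{Re}Y)^{1/2}$ is a contraction. Hence $\|G_{00}\|\le S$ and $0\le\phi\le1$.

Take $H=S(L-I)$. On $I_e$, a Neumann series using (3) and (10) shows that the $00$ block of $(Z(\omega)+H)^{-1}$ is within $2\varepsilon$ of $X_e$. By (9), $\|G_{00}/(jS)-X_e\|\le4\varepsilon$. Both matrices are contractions, so

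$$
\big|\phi(\omega)-\|X_e\|_F^2/n_0\big|\le8\varepsilon\qquad(\omega\in I_e).
$$

Together with (11), this gives $|\int\phi\,d\mu-F(H)|\le8m\varepsilon+\frac12=1$.

The block of $G$ from model $0$ to all the other buses has $n_0$ columns. Its squared norm is at most $1/(D_0D_g)=S^2/(2m)$. The total mass of $\mu$ is at most $m+\frac12\le 2m$, which proves the second bound.

*Proof of (ii).* The real symmetric matrix

$$
W=\frac1S\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\ \operatorname{Im}H&\operatorname{Re}H\end{bmatrix},
$$

with real and imaginary parts taken entrywise, has $\|W\|_s\le1$. The matrix $SW$ is equivalent to $H\oplus H^{\mathsf T}$ by a unitary that respects the models. Hence $F(SW)=F(H)$.

Create two buses $(i,\pm)$, of the appropriate model, for each index $i$ of $W$. For $i\ne l$, join $(i,\tau)$ to $(l,\tau')$ with susceptance $|W_{il}|$ whenever $\tau\tau'W_{il}<0$. Join $(i,+)$ to $(i,-)$ with susceptance

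$$
\tfrac12\Big(1+W_{ii}-\sum_{l\ne i}|W_{il}|\Big)\ge0 .
$$

The aggregate susceptance at $(i,\pm)$ is $\frac12\big(1+W_{ii}+\sum_{l\ne i}|W_{il}|\big)\le1$.

The vectors that are even, and those that are odd, under the exchange of $+$ and $-$ form invariant subspaces of $L$ and of every $Z_e$. On the odd subspace, $L$ acts as $I+W$. This subspace carries half of the dimensions of model $0$, so $F(S(L-I))\ge F(H)/2$. ∎

### 3.4 Proof of Theorem 3.1

Take $\Gamma$, $N$ and $V$ from Lemma 3.3, and put $m=N^k$. For all integers $k\ge1$ and $T\ge8(4N)^k$, we construct a catalogue $\mathcal C(\mathcal M,k,T)$ such that

$$
\begin{aligned}
\mathcal M\text{ halts}&\ \Longrightarrow\ J^*\ge\beta_k\ \text{ for every such }T,\\
\mathcal M\text{ does not halt}&\ \Longrightarrow\ J^*\le(V-\tfrac12)^k+3\ \text{ for all large }T.
\end{aligned}\tag{12}
$$

Here $J^*$ is $J_M^*$ in part (a) and $J_1^*$ in part (b). The number $\beta_k$ is given below.

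*Construction for (a).* Take the schedule of Lemma 3.5. Apply Lemma 3.6, with $S_0$ at least twice the bound on $\|H\|_s$ in Lemma 3.4(ii) for $b=2^k$. This bound can be computed without knowing whether $\mathcal M$ halts.

If $\mathcal M$ halts, Lemmas 3.3, 3.4(ii) and 3.6(ii) give a network with $F\ge V^k/8$. It has $2m$ other buses for each bus of model $0$, so model $0$ carries half of the inertia. By Lemma 3.6(i), the first line of (12) holds with

$$
\beta_k=\frac{V^k}{16}-\frac12 .
$$

*Construction for (b).* Here we need fewer buses of the other models, so we take $r=2k$. For the word $u_1\cdots u_k$, keep coordinate $0$ of (8), which is $j+\sum_l\operatorname{Re}z_0^{u_l}(t_l)$. Let coordinates $2l-1$ and $2l$ be $z_1^{u_l}(t_l)$ and $z_2^{u_l}(t_l)$, scaled by a common factor to have imaginary part at least $4m$.

If two adjacent words first differ at $l$, then $\rho_0\asymp t_l^3$ and $\sum_g\rho_g=O(t_l^2)$. The implied constants do not depend on $t_1,\dots,t_l$. We can therefore choose $t_k,\dots,t_1$ so that (4) holds for $\Gamma^k$, and so that each schedule $z^u(t_l)$ for $\Gamma$ satisfies (5).

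If $\mathcal M$ halts, apply Lemma 3.4(ii) with $b=2$ to the packing of $\Gamma$ and each of these $k$ scaled schedules. This gives matrices $H^{(1)},\dots,H^{(k)}$. Let block $0$ be $(\mathbb C^d)^{\otimes k}$. Let $H^{(l)}\otimes I$ act on its $l$th tensor factor and on blocks $2l-1$ and $2l$, each of size $Nd^k$. Define $H$ as the sum of these $k$ matrices. Its norm $\|H\|_s$ has a computable bound, and we take $S_0$ in Lemma 3.6 to be at least twice that bound.

Let $e=u_1\cdots u_k$ and $\xi=\xi^{(1)}\otimes\cdots\otimes\xi^{(k)}$, with $\xi^{(l)}\in\operatorname{range}P_{u_l}$. Combining the $k$ equations (6) gives an extension $\psi$ of $\xi$ with

$$
(Z_e+H)\psi=\big((k+1)j\xi,\,0,\dots,0\big).
$$

Hence $F(H)\ge V^k/(k+1)^2$. A fraction $1/(1+2kN)$ of the buses have model $0$. So the first line of (12) holds with

$$
\beta_k=\frac1{1+2kN}\Big(\frac{V^k}{2(k+1)^2}-1\Big).
$$

*The upper bound.* In both constructions, a network with no bus of model $0$ has zero variance. For any other assignment of models and any real $L\succeq0$, Lemmas 3.6(i) and 3.4(i) give

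$$
\max\{J_M,J_1\}\le F\big(S(L-I)\big)+2\le\alpha_{2T^{-1/2}}(\Gamma^k)+mT^{-1/2}+2 .
$$

Lemma 3.3(ii) now gives the second line of (12).

*Conclusion.* In both cases the ratio $\beta_k/\big((V-\frac12)^k+3\big)$ grows exponentially in $k$. Choose $k$ to make it at least $C$, and divide $\nu_0$ by $(V-\frac12)^k+3$.

Suppose that a distinguishing algorithm exists. Run it in parallel on the resulting catalogues for all $T$, and accept as soon as one run reports the low case. By (12), this procedure accepts exactly the machines that do not halt. That set is not recursively enumerable, a contradiction. ∎

### 3.5 A Plug and Play Interpretation

Call a *certification method* any algorithm that lists pairs $(\mathcal C,\beta)$, with $\beta$ rational, such that $J^*(\mathcal C)\le\beta$ for every listed pair. Any sound family of finite certificates that a computer can check gives such a method, by trying all the certificates in turn. This includes multipliers of arbitrary order, dissipation inequalities and sum-of-squares hierarchies.

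**Corollary 3.7.** *For every certification method for $J_M^*$ there are $c>0$ and three-model catalogues, with controller order at most $\ell$ for a sequence $\ell\to\infty$, on which every listed bound is at least $\ell^c$ times the true worst case. The same holds for $J_1^*$ without the restriction to three models.*

*Proof.* If $\mathcal M$ halts, the method never lists a pair $(\mathcal C(\mathcal M,k,T),\beta)$ with $\beta<\beta_k$. If it listed such a pair for every non-halting $\mathcal M$, the non-halting machines would be recursively enumerable. So there is a non-halting $\mathcal M$ for which it lists none.

Fix this machine, and for each $k$ take $T$ large. By (12), the ratio of any listed bound to the true value grows exponentially in $k$. The controller order is at most $\ell=2N^k$. ∎

*Conservatism.* The corollary applies to methods that see the entire catalogue. The loss therefore cannot be repaired by a better a-priori multiplier, or by manufacturers sharing their models.

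*Noise sources.* It is not essential that only one model is noisy. By (2), sufficiently small noise of both kinds can be added at every bus with an arbitrarily small effect on $J^*$.

*Scope.* The hard catalogues use finely tuned controllers of high order. The theorem does not exclude accurate certificates for a fixed low-order family such as droop or iDroop. We also leave open the case of two models, and that of $J_1^*$ with a bounded number of models.

## 4. Scalable Noise Analysis of Restricted Networks

We first illustrate the mechanism with an example that does not use Theorem 3.2. Let $\mathsf X=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\mathsf Z=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, and consider the Mermin–Peres square (Mermin, 1990):

$$
\begin{matrix}
\mathsf X\otimes I&I\otimes \mathsf X&\mathsf X\otimes \mathsf X\\
I\otimes \mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes \mathsf Z\\
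\mathsf X\otimes \mathsf Z&\mathsf Z\otimes \mathsf X&\mathsf{XZ}\otimes \mathsf{ZX}.
\end{matrix}
$$

The matrices in each row or column commute. Their product is $I$, except in the last column, where it is $-I$.

Form a graph with a vertex for each row or column and each of the four sign patterns with the correct product. Join two vertices when they disagree on an entry. This graph has $24$ vertices and $108$ edges. The joint eigenprojections give a $0$-packing of value $6$ in dimension $4$, with $\|P_e\|_s\le1$. No table of signs has all six products correct, so an independent set has at most $5$ vertices. After double subdivision these numbers become $114$ and $113$.

Apply the construction of Theorem 3.1(a) to the $k$th lexicographic power of the subdivided graph, with $T$ large. A $\delta$-packing in dimension one with $\delta<1$ is an independent set. So every network with a single bus of model $0$ has $J_M\le113^k+3$, however many other buses it contains. Yet some network with $4^{k+1}$ buses of model $0$ has $J_M\ge114^k/16-\frac12$.

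Testing one generator against every network of the other two models can thus underestimate the worst case by an arbitrarily large factor. Several generators can resonate in different spatial patterns at different frequencies, in combinations that one generator cannot reproduce.

Information about the topology restores accurate certification. For either average, let $J^{\rm pl}$ be the supremum over planar networks. Let $J^{\rm pl}_K$ be the supremum over planar networks with at most $K$ buses.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2 there is a constant $\kappa$, computable from the catalogue, such that for all $K\ge2$,*

$$
J^{\rm pl}_K\le J^{\rm pl}\le J^{\rm pl}_K+\kappa\,\frac{\log K}{\sqrt K}.
$$

*Moreover, $J^{\rm pl}$ can be computed to any prescribed accuracy.*

*Proof.* Let $\kappa$ denote computable constants that depend only on the catalogue. On the imaginary axis, $G$ and $\Sigma$ are uniformly bounded. Also $Y_i=j\omega M_i+O(1)$ and $\|L\|\le2/\min\gamma_i$. Hence $\|G(j\omega)\|\le\kappa/(1+\omega)$ for every network.

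Take two networks on the same $n$ buses with $\|L-L'\|_1\le\varepsilon n$. Since $G-G'=G(L'-L)G'/(j\omega)$, equation (1) gives

$$
|J-J'|\le\kappa\int_0^\infty\frac{\min\{1,\varepsilon/\omega\}}{(1+\omega)^2}\,d\omega\le\kappa\,\varepsilon\log(2+1/\varepsilon).\tag{13}
$$

By Lipton and Tarjan (1980), every planar graph on $n$ vertices has a set of $O(n/\sqrt K)$ vertices whose removal leaves components with at most $K$ vertices. Delete all the lines at these buses. By Assumption 2.2 their total susceptance is at most $\kappa n/\sqrt K$, and $\|L-L'\|_1$ is twice this total. The new value $J'$ is a convex combination of the values of the components, so $J'\le J_K^{\rm pl}$. Together with (13), this proves the bound.

Finally, there are finitely many planar graphs and assignments of models on at most $K$ buses. By (13), rounding the susceptances down to a fine grid has a controlled effect on $J$. So $J_K^{\rm pl}$ is computable, and therefore so is $J^{\rm pl}$. ∎

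For planar grids, then, a finite study of small networks bounds the variance at every size, as accurately as desired. For arbitrary topologies, Corollary 3.7 shows that no method based only on the bus models and aggregate susceptances can guarantee even a constant factor.
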